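# On the exact cost of the line search in composite subgradient extragradient methods for affine monotone problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ceng, Yao and Shehu proved strong convergence of Mann implicit composite subgradient extragradient methods with an Armijo-like line search. We show that these methods have no dimension-free rate for the residual of the last iterate once the first trial step is large enough to be rejected. This holds for every admissible choice of weights, and already for linear monotone problems without constraints.

For unconstrained affine monotone problems, with suitable harmonic viscosity weights and constant relaxation parameters, we determine the worst case up to constant factors. In dimension $d\ge2$, the largest residual after $N$ iterations has order $N^{-1/2^{d-1}}$. If the first trial step is at most the reciprocal of the operator's Lipschitz constant and the step has changed at most $k$ times, the order over all dimensions is $N^{-1/2^{k+1}}$. The constants do not depend on $d$ or $k$.

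**MSC:** 47H05; 47H09; 47J20; 47J25; 65K15

**Keywords:** Subgradient extragradient method; Line search; Last-iterate rate; Lower bound; Common solution problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. For $A:H\to H$, the variational inequality problem (VIP) asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Its solution set is written $\mathrm{VI}(C,A)$.

Korpelevich's extragradient method [2] uses two projections per iteration, and Censor, Gibali and Reich [3] replaced the second by a projection onto a half-space. Nadezhkina and Takahashi [4] composed the extragradient step with a nonexpansive mapping in order to find a solution that is also a fixed point. Thong and Hieu [5] studied a scheme of this kind with a line search.

A general system of variational inequalities (GSVI) for two mappings $B_1,B_2$ is equivalent to the fixed-point problem for
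$$G:=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2);$$
see [6]. Ceng and Wen [7] combined this mapping with an implicit step for pseudocontractions. Ceng, Yao and Shehu [1] then brought all these ingredients together. For one pseudocontraction $T$, a nonexpansive mapping $S$ and a contraction $f$, their method is as follows.

**Algorithm 1.1** ([1, (3.43)]) *Initialization*: Fix $\gamma>0$, $\mu,\ell\in(0,1)$, $x_1\in C$, numbers $\sigma_n\in(0,1]$, and weights with $\alpha_n+\beta_n+\lambda_n=1$.

*Step 1.* Solve $u_n=\sigma_nx_n+(1-\sigma_n)Tu_n$. Put $w_n=Gu_n$ and $y_n=P_C(w_n-\tau_nAw_n)$, where $\tau_n$ is the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which
$$\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.\tag{1.1}$$

*Step 2.* Put $z_n=P_{C_n}(w_n-\tau_nAy_n)$, where $C_n=\{y:\langle w_n-\tau_nAw_n-y_n,y-y_n\rangle\le0\}$.

*Step 3.* Put $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\lambda_nSz_n$.

Under the hypotheses of [1], this method converges strongly to a point of
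$$\Omega:=\mathrm{VI}(C,A)\cap\mathrm{Fix}(G)\cap\mathrm{Fix}(T)\cap\mathrm{Fix}(S).$$
So do three variants, which use $S^nz_n$ for $Sz_n$, or $\beta_nu_n$ for $\beta_nx_n$, or both. No rate is given there. We ask for a rate in terms of the residual
$$r(x):=\big(\|x-P_C(x-\gamma Ax)\|^2+\|x-Gx\|^2+\|x-Tx\|^2+\|x-Sx\|^2\big)^{1/2}.$$

For a single monotone Lipschitzian VIP, the last iterate of the constant-step extragradient method has residual $O(n^{-1/2})$ in every dimension. This was shown by Gorbunov, Loizou and Gidel [8] without constraints, and by Cai, Oikonomou and Zheng [9] with constraints. Shen and Kılınç-Karzan [10] study last-iterate guarantees for parameter-free variants.

Algorithm 1.1 behaves differently. Let $L$ bound the Lipschitz constant of $A$, and consider affine monotone problems with $C=H$ and the weights (C3) of Sect. 3.

- If $\gamma L\le\mu$, the search never backtracks and $r(x_n)=O(n^{-1/2})$ in every dimension.
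- If $\gamma L>\mu$, the exact worst-case exponent in dimension $d\ge2$ is $2^{1-d}$.

The lower bound holds for all the weights allowed in [1]. Thus, when $\gamma L>\mu$, none of the four theorems of [1] can be supplemented by a dimension-free residual rate.

## 2 Preliminaries

A mapping $B:H\to H$ is called

(a) monotone if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y$;

(b) $\alpha$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$;

(c) pseudocontractive if $I-B$ is monotone.

For affine $A$, the norm of its linear part is written $\|A\|$. By [1, Lemma 3.1], the steps satisfy $\tau_*\le\tau_n\le\gamma$, where $\tau_*:=\min\{\gamma,\mu\ell/L\}$.

If $C=H$ and $A$ is linear, then $C_n=H$ and $z_n=E_{\tau_n}w_n$, where $E_\tau:=I-\tau A+\tau^2A^2$. The test (1.1) becomes
$$\tau\|A^2w\|\le\mu\|Aw\|.\tag{2.1}$$

The first lemma is the usual extragradient estimate.

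**Lemma 2.1** *If $A$ is linear and monotone and $\tau>0$, then*
$$\|E_\tau w\|^2\le\|w\|^2-\tau^2\|Aw\|^2+\tau^4\|A^2w\|^2.$$

*Proof* With $y=w-\tau Aw$ and $z=w-\tau Ay$, we have
$$\|w\|^2-\|z\|^2-\|w-y\|^2+\|y-z\|^2=2\tau\langle Ay,y\rangle\ge0.\qquad\square$$

**Lemma 2.2** ([14, Chaps. 4 and 23]) *Let $C=H$ and $\sigma\in(0,1)$, and let $T$ be a Lipschitzian pseudocontraction. The solution of $u=\sigma x+(1-\sigma)Tu$ is $u=Jx$, where $J=(I+\frac{1-\sigma}{\sigma}(I-T))^{-1}$ is firmly nonexpansive.*

*If $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly monotone, $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$, then*
$$\|Gx-Gy\|^2\le\|x-y\|^2-\kappa\|(I-G)x-(I-G)y\|^2$$
*with $\kappa=\frac12\min\{2\alpha/\mu_1-1,\,2\beta/\mu_2-1\}$.*

**Lemma 2.3** *Let $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\varepsilon>0$. Put $M_1=0$ and $M_{n+1}=(1-\alpha_n)M_n+1$. Then $M_n\le n$ and $M_n\to\infty$. Moreover,*
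$$\sum_{N\le t\le N+M_N^{2/3}}\alpha_t\le\varepsilon\tag{2.2}$$
*for infinitely many $N$, and for all large $N$ if $\{\alpha_n\}$ is nonincreasing.*

*Proof* Clearly $M_n\le n$. Unrolling the recursion $i$ times gives $\liminf M_n\ge i$ for every $i$.

If (2.2) fails at a large $N$, then $N'=N+\lfloor M_N^{2/3}\rfloor+1$ satisfies
$$M_{N'}\le e^{-\varepsilon}M_N+M_N^{2/3}+1<M_N.$$
Failure at every large $N$ would therefore give a decreasing subsequence, contradicting $M_n\to\infty$.

If $\{\alpha_n\}$ is nonincreasing, induction gives $\alpha_nM_n\le1$. The sum in (2.2) is then at most $(M_N^{2/3}+1)/M_N\to0$. □

## 3 Main results

Fix $\gamma,\mu,\ell$, together with $L>0$, $\varsigma\ge1$, $\delta\in[0,1)$, $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$. We use the following conditions.

- **(C1)** $C=H$, and $A,B_1,B_2,T,S$ are affine. The mapping $A$ is monotone with $\|A\|\le L$, and $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly monotone. The mapping $T$ is a $\varsigma$-Lipschitzian pseudocontraction, $S$ is nonexpansive, and $f$ is a $\delta$-contraction. Some $p\in\Omega$ satisfies $\|x_1-p\|\le1$ and $\|f(p)-p\|\le1-\delta$.
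- **(C2)** $\alpha_n\ge0$, $\alpha_n\to0$, $\beta_n>0$ and $\lambda_n\ge\lambda>0$.
- **(C3)** $\sigma_n\equiv\sigma\in(0,1)$, $\lambda_n\equiv\lambda\in(0,1)$ and $\alpha_n=a/(n+b)$, where $b>0$, $(1-\delta)a\ge2$ and $\alpha_1<1-\lambda$.

The last requirement in (C1) only fixes the scale. All weights admitted in [1] satisfy (C2). We count the changes of step by
$$k_n:=\#\{t:2\le t\le n,\ \tau_t\ne\tau_{t-1}\}.$$

We begin with the upper bounds. After a translation we have $p=0$, so that $A,G,T,S,J$ are linear. Put
$$\Phi_\tau:=SE_\tau GJ,\qquad\Psi_\tau:=(1-\lambda)I+\lambda\Phi_\tau.$$
Under (C3), the algorithm reads
$$x_{n+1}=\Psi_{\tau_n}x_n+\alpha_n(f(x_n)-x_n).\tag{3.1}$$
Through Theorem 3.2, constants depend only on the numbers fixed above and on $\sigma,\lambda,a,b$. The constant $K$ may change from line to line.

**Lemma 3.1** *Assume* (C1) *and* (C3), *and let $\tau_*\le\tau\le\gamma$. There are $c_0,K>0$ such that:*

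(a) *$r(x)\le K\|x\|$ and $\|x-\Psi_\tau x\|\le Kr(x)$ for all $x$.*

(b) *If* (2.1) *holds at $w=GJx$, then $\|\Phi_\tau x\|\le\|x\|$ and, for every $v\in H$,*
$$\|\Psi_\tau(x-v)\|^2\le\|x-v\|^2-c_0r(x-v)^2+Kr(v)^2.$$

(c) *If $\gamma\|A\|\le1$, then $\Phi_\tau$ is nonexpansive.*

*Proof* Put $u=Jx$, $w=Gu$ and $z=E_\tau w$. We have $x-u=\frac{1-\sigma}{\sigma}J(x-Tx)$, and $J,J^{-1}$ are bounded. Also $\|w-z\|=O(\|Aw\|)$, and
$$u-w=x-Gx+O(\|x-u\|),\qquad Aw=Ax+O(\|x-w\|),$$
$$x-Sz=x-Sx+O(\|x-z\|).$$
Using these relations in turn shows that $r(x)$ is bounded above and below by constant multiples of
$$\|x-u\|+\|u-w\|+\|Aw\|+\|x-\Phi_\tau x\|.\tag{3.2}$$
This gives (a). Lemmas 2.1 and 2.2 yield
$$\|\Phi_\tau x\|^2\le\|x\|^2-\|x-u\|^2-\kappa\|u-w\|^2-\tau^2\|Aw\|^2+\tau^4\|A^2w\|^2,\tag{3.3}$$
which proves (c) and the first part of (b).

For $w'=GJ(x-v)$, the test (2.1) at $w$ implies
$$\tau\|A^2w'\|\le\mu\|Aw'\|+(\mu+\gamma L)\|AGJv\|\le\mu\|Aw'\|+Kr(v).$$
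Hence $\tau^2\|A^2w'\|^2\le\frac{1+\mu^2}2\|Aw'\|^2+Kr(v)^2$. To finish, apply (3.2), (3.3) and the identity
$$\|\Psi_\tau x\|^2=(1-\lambda)\|x\|^2+\lambda\|\Phi_\tau x\|^2-\lambda(1-\lambda)\|x-\Phi_\tau x\|^2$$
with $x-v$ in place of $x$. □

By (b) and induction, $\|x_n\|\le1$ and $\|f(x_n)\|\le1$ for all $n$.

**Theorem 3.1** *Assume* (C1), (C3) *and $\gamma\|A\|\le1$. In any Hilbert space,*
$$r(x_n)\le K\,n^{-2^{-k_n-1}}\qquad\forall n\ge1.$$
*In particular, $r(x_n)\le Kn^{-1/2}$ if $\gamma\|A\|\le\mu$.*

*Proof* Put $\Delta_n=\|x_{n+1}-x_n\|$. From (3.1) and Lemma 3.1(a), (b) with $v=0$,
$$r(x_n)^2\le K(\Delta_n+\alpha_n),\qquad\Delta_n\le K(r(x_n)+\alpha_n).\tag{3.4}$$
Since $r(x_n)\le r(x_{n-1})+K\Delta_{n-1}$ and $\Delta_{n-1}\le2$, there is a constant $K_1$ with
$$\Delta_n\le K_1(\Delta_{n-1}+\alpha_{n-1})^{1/2}.\tag{3.5}$$

Let $D=\max\{2a,2(1+b),4K_1^2\}$. We show by induction that $\Delta_n\le D(n+b)^{-2^{-k_n}}$. This is clear for $n=1$. For $n\ge2$, write $t=n+b$ and $\theta=2^{-k_{n-1}}$.

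*Case 1.* Suppose $\tau_n=\tau_{n-1}$. Subtracting two consecutive updates and using Lemma 3.1(c), we get
$$\begin{aligned}\Delta_n&\le(1-(1-\delta)\alpha_n)\Delta_{n-1}+2(\alpha_{n-1}-\alpha_n)\\&\le\Big(1-\frac1{t-1}\Big)Dt^{-\theta}+\frac{2a}{t(t-1)}\le Dt^{-\theta}.\end{aligned}$$

*Case 2.* Suppose $\tau_n\ne\tau_{n-1}$. By (3.5),
$$\Delta_n\le K_1\sqrt{2D}\,(t-1)^{-\theta/2}\le Dt^{-\theta/2}.$$

The theorem now follows from (3.4). □

**Theorem 3.2** *Assume* (C1), (C3) *and $2\le d=\dim H<\infty$. With $K$ independent of $d$,*
$$r(x_n)\le K\,n^{-2^{1-d}}\qquad\forall n\ge1.$$

*Proof* By Theorem 3.1, we may assume $\gamma\|A\|>\mu$. Diagonalize the quadratic form $r^2$ in an orthonormal basis:
$$r(x)^2=\sum_{i=1}^d s_i^2x(i)^2,\qquad0\le s_1\le\dots\le s_d\le K.$$
Then $s_d\ge\gamma\|A\|>\mu$. Let $P_i$ project onto the first $i$ coordinates, and put $D_i=\sup_nn^{2^{-i}}r(P_ix_n)$. Thus $D_0=0$.

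*Step 1.* We bound the remaining coordinates in terms of $D_i$. Suppose $i<d$ and $D_i<\infty$. Write $v_n=P_ix_n$, $g_n=x_n-v_n$, $s=s_{i+1}$ and $\theta=2^{-i}$. By (3.1),
$$g_{n+1}=(I-P_i)\big[\Psi_{\tau_n}g_n+(\Psi_{\tau_n}v_n-v_n)+\alpha_n(f(x_n)-x_n)\big].$$
As $r(g_n)\ge s\|g_n\|$, Lemma 3.1 gives
$$\|g_{n+1}\|\le(1-c_1s^2)\|g_n\|+K(1+D_i)n^{-\theta},$$
where $c_1>0$ is a constant small enough that $c_1s_d^2\le\frac12$. Iterate this from $\lceil n/2\rceil$ to $n$. Using $\|g_t\|\le1$ and $s^2e^{-c_1s^2\lfloor n/2\rfloor}\le K/n$, we obtain
$$s^2\|g_n\|\le K(1+D_i)n^{-\theta}.\tag{3.6}$$

*Step 2.* We show that the $D_i$ are bounded independently of $d$. By (3.6),
$$r(P_{i+1}x_n)^2\le r(v_n)^2+s^2\|g_n\|^2\le Kr(v_n)+s^2\|g_n\|\le K_2(1+D_i)n^{-\theta}.$$
Hence $D_{i+1}^2\le K_2(1+D_i)$, and induction gives $D_i\le K_2+1$ for all $i$.

*Step 3.* Take $i=d-1$. Since $s_d>\mu$, (3.6) gives
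$$r(x_n)\le r(v_n)+s_d\|g_n\|\le Kn^{-2^{1-d}}.\qquad\square$$

We turn to the lower bound. In the example, $A$ and $S$ contain small rotations in the planes spanned by consecutive basis vectors. In each plane these rotations cancel for exactly one of the steps $\gamma,\gamma\ell$. A change of step releases the iterate from $e_{j-1}$ and turns it towards $e_j$, where the residual is roughly the square root of its former value. The main task is to make the line search produce these changes at the right moments.

Assume $\gamma L>\mu$ and (C2), and let $\nu$ be the midpoint of the interval $(\mu,\min\{1,\gamma L,\mu/\ell\})$. Until the end of the proof of Theorem 3.3, constants depend only on $\gamma L,\mu,\ell,\lambda$. The number $\varepsilon\in(0,\frac12)$ is sufficiently small in terms of these.

Let $m\ge1$ and $M>1$ satisfy $M^{-2^{-m}}\le\varepsilon^2$. For $0\le j\le m$, put
$$\varepsilon_j=2^{j-m}\varepsilon,\qquad\omega_j=\varepsilon_jM^{-2^{-j}}.$$
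Downward induction gives $M^{-2^{-j}}\le\varepsilon_j^2$. Consequently, whenever the indices are in range,
$$\omega_j\le\varepsilon_j,\quad\omega_{j-1}\le\varepsilon\omega_j,\quad\omega_j^2=2\varepsilon_j\omega_{j-1},\quad\omega_{j-2}\le\varepsilon_j\omega_{j-1}\omega_j.\tag{3.7}$$
In particular $\sum_{i\le j}\omega_i\le2\omega_j$. This keeps all constants below independent of $m$.

Let $e_1,\dots,e_m,e_*$ be an orthonormal basis of $\mathbf R^{m+1}$. Put $X_j=\mathrm{span}\{e_1,\dots,e_j\}$ and $X=X_m$. Set $(h_j,\chi_j)=(\ell,1)$ if $m-j$ is even, and $(h_j,\chi_j)=(1,-1)$ otherwise. For $h\in\{1,\ell\}$, define
$$\Lambda_h=\sum_{2\le j\le m,\ h_j=h}\omega_{j-1}\big(e_je_{j-1}^\top-e_{j-1}e_j^\top\big).$$
Note that $\Lambda_{h_j}X_j\subset X_j$ and $\Lambda_{h_1}e_1=0$.

Given skew-symmetric matrices $\Theta,W$ on $X$ and $q\in X$, define for $\xi\in X$ and $y\in\mathbf R$
$$F(\xi+ye_*)=\Theta\xi-yq+(\langle q,\xi\rangle+\nu y)e_*,\qquad S(\xi+ye_*)=(I-W)^{-1}\xi.\tag{3.8}$$
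Then $F$ is monotone and $\|S\|\le1$. Put
$$Q(x,x')=\langle F^2x,F^2x'\rangle-\mu^2\langle Fx,Fx'\rangle,\quad Q(x)=Q(x,x),\quad Q_{ij}=Q(e_i,e_j).$$

**Lemma 3.2** *For every $\eta\in(0,\omega_0\omega_1]$, one can choose $\Theta,W,q$ so that the following hold, with constants independent of $m,M,\eta$.*

(a) *$\|F-\nu e_*e_*^\top\|+\|W\|=O(\varepsilon)$, $\|Fe_i\|=O(\omega_i)$, $|q_i|\ge c\omega_i$ and $|q_m|=\omega_m$.*

(b) *For $h\in\{1,\ell\}$, the restriction of $S(I-hF+h^2F^2)$ to $X$ is $I+\Lambda_h+U_h$, where $U_h$ is upper triangular with entries $O(\omega_i\omega_j)$.*

(c) *$Q_{ij}=O(\omega_i\omega_j)$, $\chi_jQ_{j-1,j}\ge c\omega_{j-1}\omega_j$ for $2\le j\le m$, and $Q_{mm}>0$. Also $Q_{ii}=0$ for $1<i<m$, and $Q_{11}=\chi_2\eta$ if $m\ge2$.*

*Proof* Put $\Theta^0=(\Lambda_\ell-\Lambda_1)/(1-\ell)$ and $W^0=\Lambda_1+\Theta^0$. Then $W^0-h\Theta^0=\Lambda_h$ for both values of $h$. Moreover,
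$$\|\Theta^0e_i\|\le\frac{2\omega_i}{1-\ell},\qquad\|\Theta^0e_i\|\ge\omega_i\ \ (i<m),\qquad\langle\Theta^0e_{j-1},\Theta^0e_j\rangle=0.$$
Let $K_0=1+3\mu/((1-\ell)\sqrt{\nu^2-\mu^2})$. Let $\mathcal K$ be the compact convex set of triples $(\Theta,W,q)$, with $\Theta,W$ skew-symmetric, such that for all $i$
$$\|(\Theta-\Theta^0)e_i\|\le\omega_i/2,\qquad\|(W-W^0)e_i\|\le\omega_i/2,\qquad|q_i|\le K_0\omega_i.$$
On $\mathcal K$, the first two estimates of (a) hold.

*Step 1.* We expand the matrices in (b) and (c). The restriction in (b) equals
$$Z_h=(I-W)^{-1}\big(I-h\Theta+h^2(\Theta^2-qq^\top)\big).$$
Thus $\|(Z_h-I)e_j\|=O(\omega_j)$ and
$$Z_h=I+W-h\Theta+R_h,\qquad R_h=h^2(\Theta^2-qq^\top)+W(Z_h-I).$$
By skew-symmetry, $\langle R_he_j,e_i\rangle=O(\omega_i\omega_j)$. Also $F^\top F=\nu^2e_*e_*^\top+O(\varepsilon)$ and $Fe_i=\Theta e_i+q_ie_*$, so
$$Q_{ij}=(\nu^2-\mu^2)q_iq_j-\mu^2\langle\Theta e_i,\Theta e_j\rangle+O(\varepsilon\omega_i\omega_j).\tag{3.9}$$

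*Step 2.* We define a continuous self-mapping of $\mathcal K$. Let $\widehat R_h$ be the skew-symmetric matrix that agrees with $R_h$ below the diagonal. Determine $\Theta',W'$ from the two equations
$$W'-h\Theta'=\Lambda_h-\widehat R_h,\qquad h\in\{1,\ell\}.$$
Then
$$\|(\Theta'-\Theta^0)e_i\|+\|(W'-W^0)e_i\|=O(\varepsilon\omega_i).\tag{3.10}$$

Choose signs $\iota_i$ with $\iota_{j-1}\iota_j=\chi_j$. For $i<m$, let $\zeta_i$ be the value of $Q_{ii}$ required in (c). Put $q_m'=\iota_m\omega_m$ and
$$q_i'=\iota_i\Big(q_i^2+\frac{\zeta_i-Q_{ii}}{\nu^2-\mu^2}\Big)^{1/2}\qquad(i<m).$$
By (3.9), the radicand equals
$$\frac{\mu^2\|\Theta e_i\|^2+O(\varepsilon\omega_i^2)}{\nu^2-\mu^2}.$$
For small $\varepsilon$, it lies between $c^2\omega_i^2$ and $K_0^2\omega_i^2$. Hence $(\Theta',W',q')\in\mathcal K$.

*Step 3.* Brouwer's theorem gives a fixed point. At this point (a) holds, (b) holds with $U_h=R_h-\widehat R_h$, and $Q_{ii}=\zeta_i$ for $i<m$. By (3.10) and (3.7),
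$$\langle\Theta e_{j-1},\Theta e_j\rangle=O(\varepsilon\omega_{j-1}\omega_j),\qquad\|\Theta e_m\|=O(\varepsilon\omega_m).$$
The rest of (c) follows from (3.9). □

**Theorem 3.3** *Assume $\gamma L>\mu$ and* (C2). *There are $c>0$, depending only on $\gamma L,\mu,\ell,\lambda$, and an infinite set $\mathcal N$ of positive integers with the following property.*

*For every $N\in\mathcal N$ and $d\ge2$, there exist a monotone $d\times d$ matrix $A$ with $\|A\|\le\min\{L,1/\gamma\}$, a matrix $S$ with $\|S\|\le1$, and points $x_1,\bar u$ in the unit ball such that Algorithm 1.1, with $C=\mathbf R^d$, $T=I$, $B_1=B_2=0$ and $f\equiv\bar u$, satisfies*
$$\gamma\|Ax_n\|\ge c\,N^{-2^{1-d}}\quad\text{and}\quad k_n\le d-2$$
*for some $n\in[N,2N]$. If $\{\alpha_n\}$ is nonincreasing, then $\mathcal N$ contains all large integers.*

*Proof* Let $\mathcal N$ consist of the indices $N$ satisfying (2.2) for which $M:=M_N$ satisfies
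$$M\ge\varepsilon^{-4},\qquad2\sqrt M\log_2M\le\lambda\varepsilon M^{2/3}.$$
Lemma 2.3 gives the assertions about $\mathcal N$.

Let $m$ be the largest integer in $[1,d-1]$ with $M^{-2^{-m}}\le\varepsilon^2$. Either $m=d-1$ or $M^{-2^{-m}}>\varepsilon^4$. Since $M\le N$, in both cases
$$\omega_m\ge\varepsilon^5N^{-2^{1-d}}.\tag{3.11}$$
Also $2^m\le\log_2M$, so
$$\sum_{j=1}^m\frac2{\lambda\omega_j}\le\frac4{\lambda\omega_1}\le M^{2/3}.\tag{3.12}$$

We work in $\mathbf R^{m+1}$ and extend the data by zero to $\mathbf R^d$. Take $A=F/\gamma$ and $S$ from Lemma 3.2, with $\eta$ to be chosen in Step 1, and put $\bar u=e_1$. We have $\|F\|\le\min\{1,\gamma L,\mu/\ell\}$. Thus the step $\gamma\ell$ always passes (2.1), and
$$\tau_t=\gamma\ \text{ if }Q(x_t)\le0,\qquad\tau_t=\gamma\ell\ \text{ if }Q(x_t)>0.$$
In particular, $\chi_jQ(x_t)>0$ forces $\tau_t=\gamma h_j$. By Lemma 2.1, both mappings $SE_\tau$ are nonexpansive.

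*Step 1.* We keep the iterate on the line through $e_1$, up to a tiny error, until time $N$. Define
$$a_1=1,\qquad a_{t+1}=\alpha_t+\big(\beta_t+\lambda_t(1+(U_{h_1})_{11})\big)a_t.$$
Since $(U_{h_1})_{11}$ is nonpositive and $O(\omega_1^2)$, we have
$$0<a_t\le1,\qquad a_{t+1}>\beta_ta_t,\qquad1-a_N=O(\omega_1^2M)=O(\varepsilon_1^2).$$

If $m=1$, take $x_1=e_1$. Since $Q_{11}>0$, the step is always $\gamma h_1$ and $x_t=a_te_1$. Hence $k_N=0$ and $\|Fx_N\|\ge\omega_1/2$, which suffices by (3.11). From now on, let $m\ge2$.

By Lemma 3.2(a), the matrix $E_{\gamma h_1}$ differs by $O(\varepsilon)$ from $\mathrm{diag}(1,\dots,1,1-h_1\nu+h_1^2\nu^2)$, whose last entry is at least $3/4$. So there is $v=e_*+O(\varepsilon)$ with $SE_{\gamma h_1}v=0$. Furthermore,
$$Q(e_1,v)=\langle Fe_1,(F^\top F-\mu^2I)Fv\rangle=\nu(\nu^2-\mu^2)q_1+O(\varepsilon\omega_1).$$
Replace $v$ by $-v$ if necessary. Then $\psi(s):=\chi_1Q(e_1+sv)$ has derivative at least $c\omega_1$ on an interval $[0,\bar s]$, where $\bar s>0$ does not depend on $\eta$. Since $\psi(0)=-\eta$, for small $\eta$ it has a unique zero $s_*=O(\eta/\omega_1)$ in that interval.

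Take $x_1=e_1+b_1v$ with $b_1>0$. As long as the step is $\gamma h_1$,
$$x_t=a_te_1+b_tv,\qquad b_{t+1}=\beta_tb_t.$$
The ratio $b_t/a_t$ decreases strictly. Choose $b_1$ so that
$$b_N/a_N<s_*<b_{N-1}/a_{N-1}.$$
Then $b_1\le s_*/\prod_{t<N}\beta_t$. By taking $\eta$ small enough, we ensure $b_1\le\min\{\bar s,\omega_0\omega_1\}$. It follows that
$$\tau_t=\gamma h_1\quad(t<N),\qquad\tau_N=\gamma h_2.$$

For all $t$, write $x_t=\xi_t+g_t$, where $\xi_1=e_1$ and
$$\xi_{t+1}=\xi_t+\lambda_t(\Lambda_h+U_h)\xi_t+\alpha_t(e_1-\xi_t),\qquad h=\tau_t/\gamma.\tag{3.13}$$
Then $\xi_t\in X$, $\|\xi_t\|\le1$ and $\xi_N=a_Ne_1$. Also $g_{t+1}=(\beta_tI+\lambda_tSE_{\tau_t})g_t$, so $\|g_t\|\le2\omega_0\omega_1$. We write $\xi_t(i)$ for the coordinates of $\xi_t$.

*Step 2.* We find the sign of the test during a turn. Suppose $2\le j\le m$, $\xi_t\in X_j$ and
$$\xi_t(j)\ge\lambda\omega_{j-1}/2.\tag{3.14}$$
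The diagonal entries $Q_{ii}$ with $i<j$ vanish, except for $|Q_{11}|\le\omega_0\omega_1$. Lemma 3.2(c) therefore gives
$$Q(x_t)=Q_{jj}\xi_t(j)^2+2Q_{j-1,j}\xi_t(j-1)\xi_t(j)+O\big(\omega_{j-2}\omega_j\xi_t(j)+\omega_{j-2}\omega_{j-1}\big).$$
By (3.14) and (3.7), the error is $O(\varepsilon_j\omega_{j-1}\omega_j\xi_t(j))$. Recall that $Q_{jj}=0$ for $j<m$, while $\chi_mQ_{mm}>0$. Hence, for a constant $K_3$,
$$\begin{aligned}\xi_t(j-1)>K_3\varepsilon_j&\ \Longrightarrow\ \tau_t=\gamma h_j,\\ \xi_t(j-1)<-K_3\varepsilon_j\ \text{ and }\ j<m&\ \Longrightarrow\ \tau_t=\gamma h_{j+1}.\end{aligned}\tag{3.15}$$

*Step 3.* We show that there are times $N=t_2<\dots<t_m$ with $k_{t_j}=j-1$, $\tau_{t_j}=\gamma h_j$, $\xi_{t_j}\in X_{j-1}$ and
$$t_j-N\le\sum_{i=1}^{j-2}\frac2{\lambda\omega_i},\qquad\varrho_j:=\xi_{t_j}(j-1)\ge1-K_4\Big(\sum_{i=1}^{j-1}\varepsilon_i+\sum_{N\le s<t_j}\alpha_s\Big).\tag{3.16}$$
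Step 1 proves this for $j=2$. Assume it for some $j\le m$. By (3.12) and (2.2), $\varrho_j\ge0.9$.

Put $\varphi_t=\omega_{j-1}\sum_{t_j\le s<t}\lambda_s$. Call $t\ge t_j$ *admissible* if $\varphi_t\le2$ and $\tau_s=\gamma h_j$ for $t_j\le s<t$. For such $t$ we have $t-t_j\le2/(\lambda\omega_{j-1})$, so $t\le N+M^{2/3}$. Moreover $\xi_t\in X_j$, because $\Lambda_{h_j}$ and $U_{h_j}$ preserve $X_j$.

By (3.13), each iteration $s$ with $t_j\le s<t$ rotates the coordinates $j-1,j$ through the angle $\lambda_s\omega_{j-1}$, up to an error $O(\omega_j^2+\alpha_s)$. Summing the errors and using (3.7), we obtain
$$\big(\xi_t(j-1),\xi_t(j)\big)=\varrho_j(\cos\varphi_t,\sin\varphi_t)+O\Big(\varepsilon_j+\sum_{t_j\le s<t}\alpha_s\Big).\tag{3.17}$$
The error here is $O(\varepsilon)$.

Every admissible $t>t_j$ satisfies (3.14). For $\varphi_t>\pi/4$, this follows from (3.17). For $\varphi_t\le\pi/4$, we have $\xi_s(j-1)\ge\frac12$ for $t_j\le s<t$, and we use the exact recursion
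$$\xi_{s+1}(j)=\big(\beta_s+\lambda_s(1+(U_{h_j})_{jj})\big)\xi_s(j)+\lambda_s\omega_{j-1}\xi_s(j-1),$$
whose coefficients are positive. Thus (3.15) applies at every admissible $t>t_j$.

Now let $j<m$. If the step did not change at any admissible time, some admissible $t$ would have $\varphi_t\in[1.9,2]$. Then (3.17) would give $\xi_t(j-1)<-\frac14$, contradicting (3.15). So the next change occurs at an admissible time $t_{j+1}$.

By (3.15), the coordinate $j-1$ is at most $K_3\varepsilon_j$ at time $t_{j+1}$, and at least $-K_3\varepsilon_j$ one iteration earlier. One iteration changes it by $O(\omega_{j-1}+\omega_j^2+\alpha_{t_{j+1}-1})$. Therefore
$$|\xi_{t_{j+1}}(j-1)|=O(\varepsilon_j+\alpha_{t_{j+1}-1}).$$
Taking norms in (3.17), and using $\xi_{t_{j+1}}(j)>0$, gives
$$\varrho_{j+1}\ge\varrho_j-O\Big(\varepsilon_j+\sum_{t_j\le s<t_{j+1}}\alpha_s\Big).$$
The implied constant does not depend on $j$ or $K_4$. Choosing $K_4$ first and then $\varepsilon$ closes the induction.

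*Step 4.* We estimate the residual in the last turn. For $j=m$, (3.15) and (3.17) show that the step remains $\gamma h_m$ while $\varphi_t\le1$. Choose $n$ with $\varphi_n\in[0.9,1]$. Then $N\le n\le2N$, $k_n=m-1\le d-2$ and $\xi_n(m)\ge\frac12$. Hence
$$\gamma\|Ax_n\|\ge|\langle q,\xi_n\rangle|-\|g_n\|\ge\tfrac12\omega_m-O(\omega_{m-1})\ge\tfrac14\omega_m.$$
Finally, halve $x_1$ and $\bar u$. This puts them in the unit ball, halves every iterate and leaves the steps unchanged. The conclusion follows from (3.11). □

Let $\mathcal R_d(N)$ be the supremum of $r(x_n)$ over $n\ge N$ and all problems satisfying (C1) in dimension $d$. Let $\mathcal R^{(k)}(N)$ be the supremum over problems of any dimension satisfying (C1) and $\gamma\|A\|\le1$, and over $n\ge N$ with $k_n\le k$.

**Theorem 3.4** *Assume $\gamma L>\mu$ and* (C3). *There are $c,K,N_0>0$ such that, for all $N\ge N_0$, $d\ge2$ and $k\ge0$,*
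$$cN^{-2^{1-d}}\le\mathcal R_d(N)\le KN^{-2^{1-d}},\qquad cN^{-2^{-k-1}}\le\mathcal R^{(k)}(N)\le KN^{-2^{-k-1}}.$$

*Proof* The upper bounds are Theorems 3.2 and 3.1. For the lower bounds, multiply $x_1,\bar u$ in Theorem 3.3 by $1-\delta$, so that (C1) holds with $p=0$. For $\mathcal R^{(k)}$, take $d=k+2$. □

**Remark 3.1** These results relate to earlier work as follows.

(i) The bounds of [8, 9] for a single VIP are independent of dimension. For Algorithm 1.1 with $\gamma L>\mu$, dimension $\lceil1+\log_2\log_2N\rceil$ already allows a residual of constant size after time $N\in\mathcal N$. Since (C2) permits $\alpha_n\equiv0$, this also applies to the scheme of [5] quoted as Algorithm 1.1 in [1], with zero inertia and relaxation parameters bounded away from zero.

(ii) Case 1 in the proof of Theorem 3.1 is the recursion of Sabach and Shtern [11]. Nonexpansiveness of the affine extragradient step appears in [8]. Exponents arising from repeated square roots are familiar from Sturm's error bounds [12], and a path through successive coordinate planes underlies Hundal's example [13]. Lemma 3.2 makes the line search itself drive such a path, using only one additional dimension.

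(iii) The upper bounds are proved only for affine problems with $C=H$. We do not determine the worst case for nonlinear or constrained problems, although the lower bound applies to any class containing our examples.

(iv) Large residuals occur only at exceptional iterates. Under (C1) and (C3), Lemma 3.1 gives $\|x_{n+1}\|^2\le\|x_n\|^2-c_0r(x_n)^2+4\alpha_n$. Hence $\sum_{n=N}^{2N}r(x_n)^2\le K$, and the best iterate retains the order $N^{-1/2}$.

## 4 Applications

Assume $\gamma L>\mu$ and (C2). We first transfer Theorem 3.3 to all four schemes of [1], including those that use the powers $S^n$.

The mapping in (3.8) factors as $S=VP$. Here $P$ is the orthogonal projection onto $X$, while $V$ equals $(I-W)^{-1}$ on $X$ and the identity on $X^\perp$. The mapping $V$ is firmly nonexpansive and $\|V^{-1}\|\le2$. Take
$$B_1=(I-V)/\mu_1,\qquad B_2=0,\qquad T=I.$$
Then $B_1$ is $\mu_1$-inverse-strongly monotone and $G=V$. Replace $S,x_1,\bar u$ by $P,V^{-1}x_1,V^{-1}\bar u$, and call the new iterates $x_n'$.

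Since $P^n=P$ and $u_n=x_n'$, the four schemes coincide. Their points $w_n=Vx_n'$ satisfy
$$w_{n+1}=\alpha_n\bar u+\beta_nw_n+\lambda_nVPE_{\tau_n}w_n,$$
and the line search is performed at $w_n$. So $\{w_n\}$ is the sequence of Theorem 3.3. At the index found there,
$$2r(x_n')\ge\gamma\|Ax_n'\|+\|x_n'-Gx_n'\|\ge\gamma\|Aw_n\|\ge cN^{-2^{1-d}}.$$

For illustration, take the parameters of [1, Sect. 4]:
$$\gamma=1,\quad\mu=\ell=\tfrac12,\quad L=2,\quad\alpha_n=\tfrac1{3(n+1)},\quad\beta_n=\tfrac n{3(n+1)},\quad\lambda_n=\tfrac23.$$
Here $\gamma L>\mu$ and $\{\alpha_n\}$ decreases. For every large $N$, some linear problem in $\mathbf R^3$ has residual at least $cN^{-1/4}$ at an index in $[N,2N]$. In $\mathbf R^{11}$, the bound becomes $cN^{-1/1024}$.

Finally, the operators can be fixed once and for all. Form the orthogonal direct sum of the matrices in Theorem 3.3 over $N\in\mathcal N$, with $d=\lceil1+\log_2\log_2N\rceil$. This gives one monotone linear operator $A$ with $\|A\|\le L$ and one nonexpansive linear operator $S$ on a separable Hilbert space. If $x_1$ and $\bar u$ lie in one summand, the iteration stays there and selects the same steps as before. Hence, for this single pair and some $c>0$,
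$$\sup_{\|x_1\|\le1,\ \|\bar u\|\le1}\ \sup_{n\ge N}\ r(x_n)\ge c\qquad\forall N\ge1.$$
When the weights satisfy the hypotheses of [1], each of these trajectories converges strongly to a common solution, but their residuals do not tend to zero uniformly.

## References

1. Ceng, L.C., Yao, J.C., Shehu, Y.: On Mann implicit composite subgradient extragradient methods for general systems of variational inequalities with hierarchical variational inequality constraints. J. Inequal. Appl. **2022**, 78 (2022)
2. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
4. Nadezhkina, N., Takahashi, W.: Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings. J. Optim. Theory Appl. **128**, 191–201 (2006)
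5. Thong, D.V., Hieu, D.V.: Inertial subgradient extragradient algorithms with line-search process for solving variational inequality problems and fixed point problems. Numer. Algorithms **80**, 1283–1307 (2019)
6. Ceng, L.C., Wang, C.Y., Yao, J.C.: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375–390 (2008)
7. Ceng, L.C., Wen, C.F.: Systems of variational inequalities with hierarchical variational inequality constraints for asymptotically nonexpansive and pseudocontractive mappings. Rev. R. Acad. Cienc. Exactas Fís. Nat., Ser. A Mat. **113**, 2431–2447 (2019)
8. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: Proc. AISTATS, PMLR **151** (2022)
9. Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
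10. Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)
11. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
12. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
13. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
14. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
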